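# Seeded Diffusion Solution Paths: A Sharp Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a sparsity penalty to seeded PageRank produces a solution path along which nodes enter and never leave. We determine exactly which graph diffusions behave this way. From the coefficients of a positive definite diffusion we compute one number, $\kappa$. If $\kappa\le 1$, every solution path is monotone and has at most $n$ breakpoints. If $\kappa>1$, the paths on simple unweighted graphs can reproduce any ReLU network with one input. They can then have $2^{n^{\Omega(1)}}$ breakpoints, and $2^{\Omega(n)}$ on weighted graphs with a single seed. PageRank has $\kappa=\alpha$. The heat kernel has $\kappa=t$, so its transition is exactly at $t=1$, and above this value it is NP-hard to decide whether a node appears in a given range of the path. We also show that PageRank itself can have exponentially many supports when its two parameters vary together.

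## 1 Introduction

A seeded diffusion ranks the nodes near a seed vector $s$ by
$$x=\sum_{k\ge0}\gamma_kP^ks,$$
where $P$ is the random walk matrix and $\gamma$ is a probability distribution on walk lengths. Geometric lengths give PageRank, and Poisson lengths give the heat kernel. For local clustering one wants a sparse version of $x$. In the case of PageRank, a variant of the push method [1] produces one by solving a 1-norm regularized problem with parameter $\varepsilon$ [9].

Gleich and Kloster [8] proposed following this solution over all $\varepsilon$, to see the clusters around a seed at every scale. General lasso paths can be exponentially long [14], but the PageRank path is monotone [10] and therefore short. Gleich and Kloster expected their approach to carry over to other diffusions, the heat kernel in particular. They also suggested varying the teleportation parameter $\alpha$. We study both directions for the exact regularization path.

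Our main result classifies all diffusions for which the regularized problem is strictly convex on every graph. Set
$$q_k=\frac1{\gamma_0}\Big(\gamma_k-\sum_{j=1}^{k-1}q_j\gamma_{k-j}\Big)^+\quad(k\ge1),\qquad \kappa=\sum_{k\ge1}q_k. \tag{1}$$
We call $\kappa$ the *renewal index*. When $\kappa\le1$, the path keeps the monotonicity and the accuracy guarantee of PageRank (Theorem 3.1). When $\kappa>1$, node trajectories can imitate an arbitrary ReLU network on a simple graph of polynomial size (Theorem 4.6). A single node can then enter and leave the solution exponentially often. No diffusion lies between these two cases.

For the heat kernel the threshold is $t=1$, well below the values used for community detection [11]. Above it, no procedure that only adds mass to its solution, as push does, can follow the path in general. Even detecting whether a node appears is NP-hard (Corollary 4.8).

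For PageRank, varying either $\alpha$ or $\varepsilon$ alone produces at most $n+1$ supports. Varying both can produce $2^{(n-1)/4}$ (Theorem 5.1).

## 2 Technical preliminaries

A *graph* is connected and undirected, with a nonnegative weight matrix $A$. Loops are allowed. A *simple* graph has 0/1 weights and no loops. We write $d=A\mathbf 1$, $D=\operatorname{diag}(d)$, $P=AD^{-1}$ and $W=P^T$. The matrix $W$ is row-stochastic and self-adjoint for the inner product $u^TDv$. A vector has *mean zero* if it is orthogonal to $\mathbf 1$ in this inner product. The notation $M_{SS}^{-1}$ means the inverse of the submatrix $M_{SS}$.

A *diffusion* is a series $f(z)=\sum_k\gamma_kz^k$ with $\gamma_k\ge0$, $f(1)=1$, and $f>0$ on $[-1,1]$. Put
$$g=1/f,\qquad \hat g(z)=\frac{g(z)-g(0)}z,\qquad K=f(W),\qquad M=g(W),\qquad Q=DM.$$
Then $Q$ is symmetric positive definite, $K\ge0$ entrywise, and $K\mathbf 1=M\mathbf 1=\mathbf 1$.

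### 2.1 The solution path

For a stochastic seed vector $s$, the *solution path* is
$$y(\varepsilon)=\operatorname*{argmin}_{y\ge0}\ \tfrac12y^TQy-s^Ty+\varepsilon\|Dy\|_1,\qquad x(\varepsilon)=Dy(\varepsilon).$$
Thus $x(0)=f(P)s$. For $f(z)=(1-\alpha)/(1-\alpha z)$ this is the regularized PageRank problem of [8, 9], up to scaling. A *seed set* means that $s$ is uniform on that set.

With $b=D^{-1}s$, the optimality conditions are
$$y\ge0,\qquad w:=My-b+\varepsilon\mathbf 1\ge0,\qquad y_iw_i=0\ \text{ for all } i. \tag{2}$$
We call $w$ the slack. Equivalently, $x=f(P)(s-r)$ for a residual $r\le\varepsilon d$, with equality on the support of $x$. This is the usual invariant of push.

If $S$ is the support of $y(\varepsilon)$, then
$$y_S(\varepsilon)=M_{SS}^{-1}(b_S-\varepsilon\mathbf 1). \tag{3}$$
Each support occurs on an interval of $\varepsilon$. The path is therefore continuous and piecewise affine, with fewer than $2^n$ *breakpoints*. Multiplying $s$, or all the weights, by a constant only rescales the two axes, so we do not normalize in our constructions.

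## 3 The renewal index and monotone paths

Without the positive part, (1) would be the renewal equation for $\gamma/\gamma_0$. With it, $q$ is the greedy nonnegative solution of
$$\gamma_k\le\sum_{j=1}^kq_j\gamma_{k-j}\qquad(k\ge1). \tag{4}$$
If $\gamma_k\le(\gamma_1/\gamma_0)\gamma_{k-1}$ for all $k$, then $q_k=0$ for $k\ge2$ and $\kappa=\gamma_1/\gamma_0$. This covers the standard examples.

| Diffusion | $f(z)$ | $\kappa$ |
|---|---|---|
| PageRank | $(1-\alpha)/(1-\alpha z)$ | $\alpha$ |
| Heat kernel | $e^{t(z-1)}$ | $t$ |
| PageRank applied $r$ times | $((1-\alpha)/(1-\alpha z))^r$ | $r\alpha$ |
| $r$ lazy steps, $\beta<1/2$ | $(1-\beta+\beta z)^r$ | $r\beta/(1-\beta)$ |

By (3), the slope of the path is $-M_{SS}^{-1}\mathbf 1$. Let $T$ be the complement of $S$. The vector $u=\mathbf 1-K_{\cdot T}K_{TT}^{-1}\mathbf 1$ vanishes on $T$ and satisfies $(Mu)_S=\mathbf 1$. Hence
$$M_{SS}^{-1}\mathbf 1=\mathbf 1-K_{ST}K_{TT}^{-1}\mathbf 1. \tag{5}$$
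The subtracted term is the equilibrium potential of $T$. So monotonicity asks that equilibrium potentials never exceed one.

**Theorem 3.1.** *The following are equivalent.*

1. *$\kappa\le1$.*
2. *Some nonnegative sequence $q$ with $\sum_jq_j\le1$ satisfies (4).*
3. *On every graph, for every nonzero $\nu\ge0$, the vector $K\nu$ attains its maximum on the support of $\nu$.*
4. *On every graph, $0\le M_{SS}^{-1}\mathbf 1\le\mathbf 1$ for every $S$.*

*When they hold, every solution path is coordinatewise nonincreasing in $\varepsilon$, has at most $n$ breakpoints, and satisfies*
$$0\le f(P)s-x(\varepsilon)\le\varepsilon d.$$
*If also the Taylor coefficients $g_k$ of $g$ are absolutely summable, the support has volume at most $(1+\sum_k|g_k|)/\varepsilon$.*

*When $\kappa>1$, some vector $M_{SS}^{-1}\mathbf 1$ on some graph has a negative entry.*

*Proof.* The sequence (1) satisfies (4), so 1 implies 2.

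**The maximum principle.** Assume 2. Let $p=K\nu$, let $m>0$ be its maximum, and let $Z$ be the set of maximizers. Suppose that $\nu$ vanishes on $Z$. For $i\in Z$, (4) gives
$$m=\sum_{k\ge1}\gamma_k(W^k\nu)_i\le\sum_{j\ge1}q_j(W^jp)_i\le m.$$
So whenever $q_j>0$, every walk of length $j$ from $Z$ ends in $Z$. By (4) and induction, every $k\ge1$ with $\gamma_k>0$ is a sum of such lengths $j$. Hence $\gamma_k(W^k\nu)_i=0$ for all $k$, which contradicts $m>0$. This proves 3.

**Equilibrium potentials.** Assume 3. The case $T=\emptyset$ of 4 is trivial. Otherwise, minimize $\frac12\nu^TDK\nu-d^T\nu$ over $\nu\ge0$ supported on $T$. The minimizer has $K\nu\ge1$ on $T$, with equality on its own support. By 3, $K\nu\le\mathbf 1$ everywhere. Therefore $\nu_T=K_{TT}^{-1}\mathbf 1$ and $0\le K\nu\le\mathbf 1$. Now (5) gives 4.

**A negative entry.** Suppose $\kappa>1$, and choose $m$ with $q_1+\dots+q_m>1$ in (1). Consider the directed walk $0\to1\to\dots\to m+1$, with $m+1$ absorbing. It has $K_{jk}=\gamma_{k-j}$ for $j\le k\le m$.

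Let $T=\{1\le k\le m:q_k>0\}$. Equality holds in (4) for $k\in T$, which says that $K_{0T}=q_T^TK_{TT}$. The matrix $K_{TT}$ is triangular with diagonal $\gamma_0>0$, so
$$K_{0T}K_{TT}^{-1}\mathbf 1=q_1+\dots+q_m>1.$$

Now give the undirected edge $\{j,j+1\}$ weight $R^j$, and give node $m+1$ a loop of weight $R^{m+1}$. As $R\to\infty$, the walk matrix tends to the directed one, and $K$ converges because $\gamma$ is summable. For large $R$, (5) is therefore negative at node $0$. In particular, 4 implies 1.

**The path.** Under 4, every slope in (3) lies in $[-1,0]$. This gives monotonicity and the error bound. The supports are nested, so there are at most $n+1$ of them. Finally, $\|x(\varepsilon)\|_1\le1$, and summing $d_iw_i=0$ over the support $S$ gives
$$\varepsilon\operatorname{vol}(S)=\sum_{i\in S}(s-g(P)x)_i\le1+\sum_k|g_k|.\qquad\square$$

Taking $q_1=1$ in condition 2 shows that every diffusion with nonincreasing coefficients has monotone paths.

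## 4 Paths above the threshold

Fix a diffusion with $\kappa>1$. All implied constants in this section depend only on $f$.

A node's value can now either rise or fall with the penalty, so between these cases there is a graph with a node that does not feel the penalty at all. We take $N$ copies of that node and show that their weak interactions can be prescribed freely. This needs exponentially precise weights, which we obtain from small integers by the Chinese remainder theorem.

### 4.1 Relay nodes

Consider a graph consisting of a set $X$ of *terminals* and an independent, loop-free set of *relays*. In this section $A$ denotes the weights within $X$. If $a_u\in\mathbb R^X$ lists the weights at relay $u$, put
$$B=\sum_u\frac{a_ua_u^T}{\mathbf 1^Ta_u}.$$
We say that the graph *realizes* $(A,B)$. The terminal degrees are $d=(A+B)\mathbf 1$, and we write $D=\operatorname{diag}(d)$. A Schur complement gives
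$$\big((zI-W)^{-1}\big)_{XX}=G(z):=\big(zI-D^{-1}A-z^{-1}D^{-1}B\big)^{-1}. \tag{6}$$
In particular, $M_{XX}$ depends only on $(A,B)$.

### 4.2 A node that does not feel the penalty

Theorem 3.1 gives a graph on a set $V_0$, with walk matrix $W_0$, and $v_0\in S\subsetneq V_0$ such that
$$\big(g(W_0)_{SS}^{-1}\mathbf 1\big)_{v_0}<0. \tag{7}$$
This inequality survives small perturbations, so we may assume that all entries of $W_0$ are positive. Let $\pi_0$ be its stationary distribution.

**The spectrum.** Choose $\lambda_0,\delta>0$ with $\lambda_0+\delta$ less than every entry of $W_0$. Let $\Lambda\subset(-1,1)$ consist of $\lambda_0$, $1-\delta$, and the eigenvalues of $W_0$ on mean-zero vectors.

The analytic function $\hat g$ is not constant on $(-1,1)$, since otherwise $\gamma$ would be geometric and $\kappa<1$. Perturb the members of $\Lambda$ one at a time, keeping the eigenvectors of $W_0$ fixed, so that $\hat g$ is injective on $\Lambda$ and $\hat g'$ does not vanish there. Each choice only has to avoid a discrete set. The divided differences then satisfy
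$$g[0,\lambda,\lambda']=\hat g[\lambda,\lambda']\ne0\qquad(\lambda,\lambda'\in\Lambda).$$

**The relay strength.** Let $\Gamma$ be the boundary of a thin rectangle in the open unit disc, with $\Lambda\cup\{0\}$ inside it and no zero of $f$ on or inside it. For small $\eta>0$ define
$$G_\lambda(z)=\frac z{z^2-(1-\eta)\lambda z-2\eta/3},$$
$$g_\eta(\lambda)=\frac1{2\pi i}\oint_\Gamma g\,G_\lambda\,dz,\qquad m(\lambda,\lambda')=\frac1{2\pi i}\oint_\Gamma\frac{g\,G_\lambda G_{\lambda'}}z\,dz.$$
As $\eta\to0$, these integrals tend to $g(\lambda)$ and $g[0,\lambda,\lambda']$.

Let $C$ be the matrix that fixes $\mathbf 1$ and multiplies each mean-zero $\lambda$-eigenvector of $W_0$ by $g_\eta(\lambda)$. Fix $\eta$ small enough that, for all $\lambda,\lambda'\in\Lambda$:

- the poles of $G_\lambda$ and the point $-\eta$ lie inside $\Gamma$;
- $g_\eta(\lambda)>0$ and $m(\lambda,\lambda')\ne0$;
- inequality (7) holds with $C$ in place of $g(W_0)$.

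**Splitting the nodes.** Let $V=V_0\times\{0,1\}$. For $\theta\in[0,1]$, let $\Theta$ be the $2\times2$ matrix with both rows equal to $(1-\theta,\theta)$. Put
$$W_\theta=W_0\otimes\Theta+\lambda_0I\otimes(I-\Theta),\qquad C_\theta=C\otimes\Theta+g_\eta(\lambda_0)I\otimes(I-\Theta).$$
For $0<\theta<1$, the matrix $W_\theta$ is a reversible walk with stationary distribution $\pi=\pi_0\otimes(1-\theta,\theta)$, and $W_\theta\ge\delta\mathbf 1\pi^T$ entrywise. Its eigenvalues on mean-zero vectors lie in $\Lambda$, and $C_\theta$ acts on these eigenspaces by $g_\eta$. Set
$$U=(S\times\{0\})\cup(V_0\times\{1\}),\qquad v=(v_0,0).$$

**Lemma 4.1.** *For some $\theta\in(0,1)$ there is a mean-zero vector $\psi$ supported on $U$ such that $\psi_v=1$ and $(C_\theta\psi)_U$ is a positive multiple of $e_v$.*

*Proof.* The matrix $(C_\theta)_{UU}$ is invertible for all $\theta\in[0,1]$. In the interior it is positive definite for the inner product given by $\pi$, and at the endpoints it is block triangular with invertible diagonal blocks.

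Let $u=(C_\theta)_{UU}^{-1}\mathbf 1$. At $\theta=0$ we have $u_v=(C_{SS}^{-1}\mathbf 1)_{v_0}<0$. At $\theta=1$ we have $u=\mathbf 1$. Choose $\theta$ with $u_v=0$. The vector $(C_\theta)_{UU}^{-1}e_v$ is positive at $v$, and by self-adjointness its mean is $\pi_vu_v=0$. Rescale it. $\square$

We fix this $\theta$. Nothing chosen so far depends on $N$.

### 4.3 Coupling $N$ copies

Let $X=V\times[N]$, $d=\pi\otimes\mathbf 1/N$ and $\Pi=\mathbf 1d^T$. Define
$$W_N=(W_\theta-\delta\mathbf 1\pi^T)\otimes I+\delta\Pi,\qquad A_0=(1-\eta)DW_N,\qquad B_0=\tfrac\eta3D(2I+\Pi).$$
The eigenvalues of $W_N$ on mean-zero vectors lie in $\Lambda$. At $(A_0,B_0)$, the matrix $G(z)$ acts on these eigenspaces by $G_\lambda(z)$, and on $\mathbf 1$ by $z/((z-1)(z+\eta))$. So the eigenvalues of $M_{XX}$ are among the positive constants $g_\eta(\lambda)$ and $(1+\eta g(-\eta))/(1+\eta)$.

Call $J=\{v\}\times[N]$ the *switches* and $F=(U\setminus\{v\})\times[N]$ the *frame*. We use seeds supported on $F\cup J$. For such a seed, define
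$$\bar y(\varepsilon)=Q_{FF}^{-1}(s_F-\varepsilon d_F),\qquad h(\varepsilon)=s_J-\varepsilon d_J-Q_{JF}\bar y(\varepsilon),$$
$$H=Q_{JJ}-Q_{JF}Q_{FF}^{-1}Q_{FJ}.$$
Setting $y=0$ outside $F\cup J$ and minimizing freely over $y_F$ leaves the *reduced problem*
$$\xi(\varepsilon)=\operatorname*{argmin}_{\xi\ge0}\ \tfrac12\xi^TH\xi-h(\varepsilon)^T\xi. \tag{8}$$
Since $h$ is affine, this problem is determined by
$$\Phi(A,B,s)=(H,\ h(1),\ h').$$

It remains to choose a base seed. On vectors that are equal in all copies, $M_{XX}$ acts at $(A_0,B_0)$ as a matrix independent of $N$. Hence $Q_{FF}^{-1}d_F=u^*\otimes\mathbf 1$ for a fixed nonzero vector $u^*$. As $|U\setminus\{v\}|\ge2$, we can fix a positive vector $y^*$ on $U\setminus\{v\}$ that is not parallel to $u^*$.

Let $y^0$ equal $y^*\otimes\mathbf 1/N$ on $F$ and zero elsewhere. Put $s_0=d+Qy^0$ on $F\cup J$. Its entries are $d_i(1+O(1/N))$, and they are equal in all copies. We call $(A_0,B_0,s_0)$ the *base point*.

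A family of maps indexed by $N$ is *tame* if it is analytic and bounded by $N^{O(1)}$ on a complex ball of radius $N^{-O(1)}$ around the base point. By Cauchy's estimates, its first two derivatives are then bounded by $N^{O(1)}$ on a ball of half that radius. All dimensions are polynomial in $N$, so it does not matter which of the usual norms we use.

**Lemma 4.2.** *The map $\Phi$ is tame. At the base point it equals $(aI/N,0,0)$ for a constant $a>0$. Its derivative there with respect to $B$, restricted to symmetric matrices with zero row sums, has a right inverse of norm $N^{O(1)}$.*

*Proof.* **Tameness.** At the base point, $G$ is bounded on $\Gamma$ by a constant in the $D$-operator norm. By a Neumann series it is tame, uniformly on $\Gamma$.

The polynomial $\det(z^2I-zD^{-1}A-D^{-1}B)$ always vanishes at $z=1$. At the base point all its other zeros are inside $\Gamma$, and they cannot cross $\Gamma$ while $G$ stays bounded there. Thus, near the base point,
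$$M_{XX}=\frac{\mathbf 1d^T}{\mathbf 1^T(A+2B)\mathbf 1}+\frac1{2\pi i}\oint_\Gamma g(z)G(z)\,dz. \tag{9}$$
So $Q_{XX}$ is tame. At the base point $\|Q_{FF}^{-1}\|_2=O(N)$, so $Q_{FF}^{-1}$ and $\Phi$ are tame too.

**The base value.** By the choice of $s_0$, we have $\bar y(1)=y^0_F$ and $h(1)=0$. Since $\psi$ has mean zero,
$$M_{XX}(\psi\otimes e_j)=(C_\theta\psi)\otimes e_j.$$
On $F\cup J$ this vanishes except at switch $j$. Hence $\psi\otimes e_j$ equals $e_j$ on $J$ and $-Q_{FF}^{-1}Q_{FJ}e_j$ on $F$. It follows that $He_j=(a/N)e_j$ with $a=\pi_v(C_\theta\psi)_v$, and that $h'_j=-d^T(\psi\otimes e_j)=0$.

**The derivative.** Change $B$ in the direction $DE$, where $DE$ is symmetric and $E\mathbf 1=0$. The degrees and the first term of (9) do not change. The derivative of $G$ is $z^{-1}GEG$. So the derivative of $M_{XX}$ is
$$\sum_{\lambda,\lambda'\in\Lambda}m(\lambda,\lambda')\,\Pi_\lambda E\,\Pi_{\lambda'},$$
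where the $\Pi_\lambda$ are the spectral projections of $W_N$. The multipliers are finitely many nonzero constants. We can therefore give $Q_{XX}$ any symmetric derivative $\Delta$ with zero row sums, using a direction of norm $N^{O(1)}\|\Delta\|$.

Some terminal lies outside $F\cup J$, and its row and column can absorb the row sums. So $\Delta$ is an arbitrary symmetric matrix on $F\cup J$.

Take $\Delta_{FF}=0$. The derivatives of $h(1)$ and $h'$ are then $-\Delta_{JF}(y^*\otimes\mathbf 1)/N$ and $\Delta_{JF}(u^*\otimes\mathbf 1)$. Since $y^*$ and $u^*$ are fixed independent vectors, $\Delta_{JF}$ can prescribe both. After that, $\Delta_{JJ}$ prescribes the derivative of $H$. Each step is linear with polynomially bounded norm. $\square$

**Lemma 4.3.** *There is a constant $c_0$ with the following property for large $N$. Suppose $(A,B,s)$ is within $N^{-c_0}$ of the base point, $|\varepsilon-1|\le N^{-c_0}$, and $\|\xi(\varepsilon)\|\le N^{-c_0}$. Then $y_J(\varepsilon)=\xi(\varepsilon)$ in every graph realizing $(A,B)$, and $(Dw)_J=H\xi(\varepsilon)-h(\varepsilon)$.*

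*Proof.* Put $y_J=\xi$, $y_F=\bar y(\varepsilon)-Q_{FF}^{-1}Q_{FJ}\xi$, and $y=0$ elsewhere. By tameness, $y$ is within $N^{-2}$ of $y^0$ if $c_0$ is large. So $y_F>0$, and (2) holds on $F\cup J$ with the stated slack.

For a continuous function $\chi$ on $[-1,1]$ and a terminal $i$, the spectral theorem gives
$$|(\chi(W)y)_i|\le\max|\chi|\,\big(y^TDy/d_i\big)^{1/2}=O(N^{-1/2}).$$
The remaining nodes are unseeded. A remaining terminal $i$ has slack $\varepsilon+(g(W)y)_i$. A relay $u$ has slack $\varepsilon+\sum_{i\in X}W_{ui}(\hat g(W)y)_i$, because $g(z)=g(0)+z\hat g(z)$ and $y_u=0$. Both are positive, so (2) holds everywhere. $\square$

### 4.4 Removing the weights

A relay joined to terminals $i$ and $j$ with weights $k$ and $l$ adds $kl/(k+l)$ to $B_{ij}$. It adds the integers $k$ and $l$ to the two row sums. Relays with different prime degrees therefore give very fine control of $B$.

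**Lemma 4.4.** *Let $p\ge2$ be an integer. Let $B$ be symmetric with integer row sums, with $B_{ij}\ge p^3$ for $i\ne j$, and with*
$$\sum_{j\ne i}(2B_{ij}+2+p^5)\le(B\mathbf 1)_i\quad\text{for all } i.$$
*Then there are at most $\mathbf 1^TB\mathbf 1$ relays with integer weights whose matrix $B'$ satisfies $B'\mathbf 1=B\mathbf 1$ and $|B'_{ij}-B_{ij}|\le2^{-p}$ for $i\ne j$.*

*Proof.* Let $r$ range over the first $p$ primes. Each is at most $p^2$, and their product is at least $2^p$. Fix $i<j$. By the Chinese remainder theorem there are integers $0\le k_r<r$ such that $\sum_rk_r(r-1)/r$ is within $2^{-p}$ of $B_{ij}$ modulo one.

For each $r$, use $k_r$ relays with weights $(1,r-1)$. Together they add less than $p^3$ to the entry and at most $p^5$ to each row sum. Supply the missing integer part by relays with weights $(2,2)$.

After all pairs are treated, no row sum exceeds its target, by hypothesis. Fill each deficit with a relay joined to that terminal alone. Every relay adds at least one to $\mathbf 1^TB'\mathbf 1$, which bounds their number. $\square$

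**Lemma 4.5.** *Suppose a graph has $N^{O(1)}$ nodes, its weights and seed entries are integers of size $N^{O(1)}$, and the seed takes $O(1)$ distinct values. Then there is a simple graph on $N^{O(1)}$ nodes, with a seed set, that has the same node trajectories up to rescaling the axes.*

*Proof.* Let $a_{ij}$ be the weights and $d_i$ the degrees. Put $m_i=s_i$ if $s_i>0$, and $m_i=1$ otherwise. Let $\ell$ be twice the least common multiple of the $m_i$, and let $Z=1+\ell\max a_{ij}$. Both are $N^{O(1)}$.

Replace node $i$ by a class of $Zm_i$ nodes. Join classes $i\ne j$ by a simple biregular bipartite graph with $Z\ell a_{ij}$ edges. Inside class $i$, place a regular graph of even degree $\ell a_{ii}/m_i$. These graphs exist because all the required degrees are integers smaller than $Z$.

A node in class $i$ has degree $\ell d_i/m_i$ and steps to class $j$ with probability $a_{ij}/d_i$. So $W$, and hence $M$, acts on class-constant vectors as it did in the original graph. Seed all nodes of the classes with $s_i>0$. Then $b$ is proportional to $s_i/d_i$ on class $i$, and solutions of (2) lift. If the new graph is disconnected, keep any component; each one meets every class. $\square$

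### 4.5 Universality

A *network* with $N$ units and input $\tau\in[0,1]$ is a recursion
$$\hat\sigma_i(\tau)=\beta_i(\tau)+\sum_{j<i}c_{ij}\sigma_j(\tau),\qquad\sigma_i=\hat\sigma_i^+\qquad(1\le i\le N).$$
Here the $\beta_i$ are affine, and all coefficients have absolute value at most $2^N$. We call $\hat\sigma_i$ the pre-activation. Adding idle units lets us assume that $N$ is large.

**Theorem 4.6.** *Suppose $\kappa>1$. For every network with $N$ units there are a simple graph on $N^{O(1)}$ nodes, a seed set, nodes $v_1,\dots,v_N$, constants $\mu_i>0$, and an increasing affine map $\tau\mapsto\varepsilon(\tau)>0$ such that*
$$y_{v_i}(\varepsilon(\tau))=\mu_i\big(\hat\sigma_i(\tau)+e_i(\tau)\big)^+,\qquad|e_i(\tau)|\le2^{-N},$$
*for all $i$ and all $\tau\in[0,1]$.*

*Proof.* We choose a target for $\Phi$, build a graph that nearly attains it, and then solve (8).

**The target.** Let $\omega=2^{-2N^2}$ and $\varepsilon(\tau)=1+\omega\tau$. Define $\Phi^*$ by
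$$H^*_{ii}=\frac aN,\qquad H^*_{ij}=H^*_{ji}=-\frac aNc_{ij}\omega^{i-j}\quad(j<i),\qquad h^*_i(1+\omega\tau)=\frac aN\omega^{i+1}\beta_i(\tau).$$
Each entry of $\Phi^*$ is within $O(2^N\omega)$ of its base value.

**Tuning the graph.** Take constants $c_0\ll c_1\ll c_2$, with $c_2$ an integer, and let $R=N^{c_2}$. Round the entries of $A_0$ and $s_0$ to multiples of $1/R$, treating equal entries equally, to get $A$ and $s$. Change each diagonal entry of $B_0$ by at most $1/R$ to get a matrix $B_1$ whose row sums are multiples of $1/R$.

Let $\mathcal R$ be the right inverse from Lemma 4.2, and consider the map
$$u\mapsto u+\Phi^*-\Phi(A,B_1+\mathcal Ru,s) \tag{10}$$
on the ball $\|u\|\le N^{-c_1}$. By tameness, its derivative has norm at most $N^{O(1)-c_1}\le1/2$. Its value at $0$ has norm at most $N^{O(1)-c_2}\le N^{-c_1}/2$. So it is a contraction of the ball. Its fixed point gives a matrix $B$ with $\Phi(A,B,s)=\Phi^*$ and $B\mathbf 1=B_1\mathbf 1$.

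Since $B$ is close to $B_0$, the off-diagonal entries of $RB$ are $\Omega(R/N^2)$, and they make up at most $2/5$ of each row sum. For large $c_2$, Lemma 4.4 applies to $RB$ with $p=N^4$. After dividing by $R$, we obtain a graph whose weights are multiples of $1/R$ and whose value of $\Phi$ differs from $\Phi^*$ in each entry by at most
$$N^{O(1)}2^{-N^4}\le(a/N)\,\omega^{N+3}.$$

**Solving the reduced problem.** For this graph write
$$\xi_i=\omega^{i+1}\zeta_i,\qquad(H\xi-h)_i=(a/N)\,\omega^{i+1}\rho_i.$$
The vectors $\zeta$ and $\rho$ are nonnegative and complementary, so $\zeta_i=(\zeta_i-\rho_i)^+$. Moreover,
$$\zeta_i-\rho_i=\beta_i(\tau)+\sum_{j<i}c_{ij}\zeta_j+r_i.$$
The remainder $r_i$ consists of the backward terms $\sum_{j>i}c_{ji}\omega^{2(j-i)}\zeta_j$ and a rounding error of at most $\omega^2(2+N\|\zeta\|_\infty)$. Thus $|r_i|\le4^N\omega^2(1+\|\zeta\|_\infty)$.

The recursion amplifies additive errors by at most $(1+2^N)^N\le2^{N^2+1}$. For the same reason, $\|\sigma\|_\infty\le2^{N^2+N+2}$. Hence $e=\zeta-\rho-\hat\sigma$ satisfies
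$$\|e\|_\infty\le2^{N^2+1}\,4^N\,2^{-4N^2}\big(1+2^{N^2+N+2}+\|e\|_\infty\big),$$
which gives $\|e\|_\infty\le2^{-N}$.

In particular, $\xi$ is exponentially small, so Lemma 4.3 identifies it with the true solution on the switches. Finally, multiply the weights and the seed by $R$ and apply Lemma 4.5. $\square$

### 4.6 Long paths and hardness

Let $\tau_0=\tau$ and $\tau_\ell=2\tau_{\ell-1}-4(\tau_{\ell-1}-\frac12)^+$ be the iterates of the tent map. A network with $O(L)$ units computes $\tau_0,\dots,\tau_L$. We use two elementary facts.

- At successive multiples of $2^{-L}$, the value $\tau_L$ alternates between $0$ and $1$.
- At the odd multiples of $2^{-L-1}$, the numbers $\tau_0-\frac12,\dots,\tau_{L-1}-\frac12$ have absolute value at least $2^{-L-1}$ and take all $2^L$ sign patterns.

**Corollary 4.7.** *If $\kappa>1$, there is $c>0$ such that each of the following exists for infinitely many $n$.*

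1. *A simple graph on $n$ nodes, with a seed set, in which one node enters and leaves the support at least $2^{n^c}$ times.*
2. *A weighted graph on $n$ nodes, with a single seed node, in which one node does so at least $2^{cn}$ times.*

*Proof.* For part 1, apply Theorem 4.6 to a network whose last pre-activation is $\tau_L-\frac12$. For part 2 we use the same network and modify the graph.

**Linear size.** Run (10) without rounding, so that $B\mathbf 1=\eta d$. The matrix $\eta^{-1}D^{-1}B$ is close to $(2I+\Pi)/3$. Its positive definite square root $Y$ is therefore close to $\sqrt{2/3}\,I+(1-\sqrt{2/3})\Pi$. For large $c_1$, it is a reversible stochastic matrix with positive entries. The $|X|$ relays with weight vectors $\eta DYe_i$ realize $B$, so the graph has $O(N)$ nodes.

At the $2^L+1$ test values of $\varepsilon$, the distinguished node alternates between $y_i>0$ and $w_i>0$. These strict inequalities survive small perturbations.

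**One seed.** Let $\hat f(z)=(f(z)-\gamma_0)/z$. Its zeros in $(-1,1)$ are isolated, and $\hat f(1)>0$. Mixing $W$ with a suitable small multiple of $I$ thus makes $\hat f(W)$ invertible. For a large constant $c'$, the vector $p=\hat f(W)^{-1}(Kb+c'\mathbf 1)$ is positive.

Attach a new node $o$ to each old node $i$ with weight $\delta'd_ip_i$. Replace the seed by mass $d^Tp$ at $o$. As $\delta'\to0$, the new matrix $K$ restricted to the old nodes tends to the old one. On those nodes, the new vector $Kb$ tends to $\hat f(W)p$, which is the old $Kb$ plus $c'\mathbf 1$. At $o$ it tends to infinity.

Write (2) as $y=Kb-\varepsilon\mathbf 1+Kw$. Since $Kw\ge0$, we have $y_o>0$ and $w_o=0$ for small $\delta'$. The remaining conditions are those of a strictly convex quadratic program in $w$, whose data converge. So the solution at $\varepsilon+c'$ converges to the old solution at $\varepsilon$, and the alternation persists. $\square$

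Part 2 is optimal up to the value of $c$, since every path has fewer than $2^n$ breakpoints.

**Corollary 4.8.** *Fix a rational $t>1$. Given a simple graph, a seed set, a node, and rationals $\varepsilon_{\min}<\varepsilon_{\max}$, it is NP-hard to decide whether the node is in the support of the heat kernel path for some $\varepsilon\in[\varepsilon_{\min},\varepsilon_{\max}]$.*

*Proof.* Take a 3-SAT formula on $L$ variables, with distinct variables in each clause. Let $\chi_i$ be $2^{L+1}(\tau_{i-1}-\frac12)$ clipped to $[0,1]$. Give the literals of variable $i$ the values $\chi_i$ and $1-\chi_i$. A network of polynomial size has final pre-activation
$$\frac12-\sum_{\text{clauses}}\big(1-\text{sum of its literals}\big)^+-\sum_i\min(\chi_i,1-\chi_i).$$

If the formula is satisfiable, this equals $1/2$ for some $\tau$. Otherwise, for any $\tau$, round the $\chi_i$ and take a violated clause. Its literals sum to at most $\sum_i\min(\chi_i,1-\chi_i)$, so the pre-activation is at most $-1/2$. Theorem 4.6 turns this into the stated decision problem.

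It remains to check that the construction takes polynomial time. Here $g''>0$, so the condition on divided differences holds automatically, and $W_0,\lambda_0,\delta,\eta,y^*$ can be fixed rationals. By Cramer's rule, $\theta$ is a root of a fixed nonzero polynomial with polynomial-time computable coefficients. Such roots are polynomial-time computable [12].

By (6), $M_{XX}$ is the leading block of $e^{t(I-\tilde W)}$, where
$$\tilde W=\begin{pmatrix}D^{-1}A&D^{-1}B\\ I&0\end{pmatrix}.$$
So $\Phi$ and $\mathcal R$ can be evaluated to polynomially many bits. Iterating the contraction (10) gains one bit per step, and $O(N^4)$ bits suffice. Lemmas 4.4 and 4.5 are explicit. $\square$

## 5 PageRank paths in two parameters

We return to PageRank. After dividing $y$ by $1-\alpha$, conditions (2) become
$$y=(b-\varepsilon\mathbf 1+\alpha Wy)^+. \tag{11}$$
This is the normalization of [8, Section 5]. Iterating (11) from zero shows that $y$ is nondecreasing in $\alpha$ and nonincreasing in $\varepsilon$. So each one-parameter path has at most $n+1$ supports.

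All couplings in (11) are nonnegative, which rules out the subtraction in the tent map. We can avoid subtraction by folding a parabola. With $\tau_\ell$ as before, put $u_\ell=1-(1-\tau_\ell)^2$ and $v_\ell=1-\tau_\ell^2$. Since $\tau_\ell=2\min(\tau_{\ell-1},1-\tau_{\ell-1})$, direct substitution gives
$$u_\ell=2(u_{\ell-1}+v_{\ell-1}-1)^+,\qquad v_\ell=4(u_{\ell-1}-\tfrac34)^++4(v_{\ell-1}-\tfrac34)^+. \tag{12}$$

**Theorem 5.1.** *For every $L\ge3$ there is a weighted graph on $4L+1$ nodes, with a single seed node, whose regularized PageRank vector has at least $2^L$ distinct supports as $(\alpha,\varepsilon)$ varies.*

*Proof.* We build a directed walk first and then approximate it by a graph. Take $\tau_0=\alpha$, and move along the curve $\varepsilon=\alpha+\alpha^2+\dots+\alpha^L$.

**The layers.** For $\ell=1,\dots,L$, create three nodes. They are meant to carry $(\alpha/20)^\ell$ times the three positive parts in (12). By (12), these values satisfy
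$$y_i=\Big(\alpha\sum_jW_{ij}y_j+\sum_{k=1}^L\beta_{ik}\alpha^k\Big)^+,$$
where $j$ runs over the preceding layer, $W_{ij}\ge0$, $\sum_jW_{ij}\le1/2$, and $|\beta_{ik}|<1$. In the first layer, the sum over $j$ is empty and the polynomial is cubic.

**The polynomial terms.** Add an absorbing sink and a chain $r_L\to\dots\to r_1\to\text{sink}$. Let $b$ equal $b_0$ at $r_1$ and zero elsewhere. By (11), the sink has value zero, and $y_{r_k}=b_0\alpha^{k-1}+O(L^2)$.

Let layer node $i$ step to $r_k$ with probability $(1+\beta_{ik})/b_0$, and to the sink with all its unused probability. As $b_0\to\infty$, these steps and the term $-\varepsilon$ together contribute exactly $\sum_k\beta_{ik}\alpha^k$ in the limit. So the pre-activations in (11) converge to the intended ones.

The sign of $u_{\ell-1}-\frac34$ is that of $\tau_{\ell-1}-\frac12$. For large $b_0$, the odd multiples $\alpha$ of $2^{-L-1}$ therefore give $2^L$ different strict sign patterns.

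**An undirected graph.** Number the nodes so that every step, except the loop at the sink, increases the index. Give the edge for step $i\to j$ weight $R^iW_{ij}$, including that loop. As $R\to\infty$, the walk matrix tends to $W$. For each fixed $\alpha<1$, the fixed point of (11) is continuous in $W$. So the sign patterns persist for large $R$, and they give distinct supports. $\square$

## 6 Related work

The regularization view of push is due to Gleich and Mahoney [9] and was developed by Fountoulakis et al. [6]. Ha, Fountoulakis and Mahoney [10] proved that the PageRank path is monotone. Recent algorithms compute approximate or regularized PageRank much faster at a fixed parameter setting [13, 18, 19]. The quadratic forms we use for other diffusions are the graph regularizers of Smola and Kondor [16].

For a single matrix, the link between the signs of $M_{SS}^{-1}\mathbf 1$ and short paths is classical. It underlies the $n$-step vectors of Pang and Chandrasekaran [15] and the positive cone condition of Efron et al. [5]. Duan et al. [4] use diagonal dominance of the inverse Gram matrix as a sufficient condition. For $K$ this is guaranteed by $\gamma_0\ge1/2$, which for the heat kernel means $t\le\ln2$.

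The passage from a maximum principle to equilibrium potentials in Theorem 3.1 is Frostman's argument [7]; see [3] for potential theory on finite sets. What is new in that theorem is the exact criterion (1), valid for all graphs at once.

Mairal and Yu [14] constructed exponentially long lasso paths from freely chosen, increasingly ill-conditioned designs. Here the matrix must be a fixed function of the walk on a graph, and its degree-normalized condition number is bounded by a constant. Iterated tent maps are a standard source of oscillation in ReLU networks [17]. The folding in (12) is in the spirit of the polygon construction of Ben-Tal and Nemirovski [2].

## 7 Conclusions and discussion

One number decides whether a diffusion always has short solution paths. For $\kappa\le1$ the exact path is a nested family, and it contains only $O(n^3)$ distinct node orderings, so all of them can be swept. For $\kappa>1$, worst-case paths are too long to list.

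These statements concern the exact regularized problem. The heat kernel method of [11] keeps a separate residual for each Taylor term, and our lower bounds do not prevent one from tracking its output as the tolerance changes. They show that for $t>1$ no monotone output of this kind can equal the regularization path on all graphs.

Two restrictions remain in the lower bounds. Our simple graphs use a seed set, and our single-seed examples use weights. It would be interesting to obtain Corollary 4.7 and Theorem 5.1 with one seed on a simple graph. Our examples are also finely tuned, and they do not tell us how often nodes leave the path in real networks.
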